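# On the Optimal Length of Approximately Consistent Random Output Codes for General Multiclass Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

An output code replaces a multiclass problem by several binary problems. For a general loss matrix with $n$ labels and $k$ predictions, the consistent codes of Ramaswamy et al. (2014) use as many binary problems as the rank of the matrix. We determine, up to constant factors, how many are needed for the worst $[0,1]$-valued loss when the code is drawn at random and an expected excess risk of $\epsilon$ is allowed. Let $n$ be large, $k\ge n$, $\epsilon\le 1/100$ and $s=\epsilon^{-2}\ln k$.

For probabilistic code matrices the answer is $\Theta(s\ln n)$, provided $s\le n^{1/100}$. A matrix that does not depend on the loss attains this length, using only the labels predicted by the binary classifiers. For classical $\{-1,0,1\}$-valued matrices with class probability estimates, the answer is $\Theta(s\ln^2 n/\ln s)$, provided $s\le e^{\sqrt{\ln n}}$. For classical matrices with predicted labels alone, no length suffices. The lower bounds allow arbitrary decoders and codes tailored to the loss. We also prove a regret transfer bound for the optimal probabilistic code.

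**Keywords:** Multiclass learning, output codes, consistency, probabilistic code matrices, regret transfer, lower bounds.

## 1. Introduction

Output codes let one solve multiclass problems with binary learning algorithms (Dietterich and Bakiri, 1995; Allwein et al., 2000). Each column of an $n\times d$ matrix relabels the training data, a binary predictor is fitted to each relabeling, and a decoder turns the $d$ outputs into one of $k$ predictions. The length $d$ is the number of models to be trained, stored and evaluated.

Ramaswamy et al. (2014) showed how to make this scheme consistent for any loss matrix. They require the columns of the code, together with the all-ones vector, to span those of the loss, and they require binary learners that estimate class probabilities. They also introduced *probabilistic* code matrices, with entries in $[0,1]$, which reduce the length to the rank of the loss. In structured prediction, however, $n$, $k$ and the rank can all be exponential in the size of the output.

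This leaves three questions. How short can a code be if the loss has no special structure? Are class probability estimates needed? How much do probabilistic matrices save over classical ones? We answer these questions for random codes with a prescribed excess risk $\epsilon$. For example, when $k=n$ and $\epsilon\le 1/100$ is fixed, the worst-case lengths are as follows.

| Code matrix | Binary classifiers | Class probability estimators |
|---|---|---|
| Probabilistic | $\Theta(\ln^2 n)$ | $\Theta(\ln^2 n)$ |
| Classical | no length suffices | $\Theta(\ln^3 n/\ln\ln n)$ |

Our codes do not attempt to span the loss. Their outputs are decoded into approximate samples from the conditional label distribution, and these samples can be used with any loss.

### 1.1. Related Work

Langford and Beygelzimer (2005) reduce general cost-sensitive prediction to binary classification with a square-root regret bound. Their Hadamard code has about $k$ columns, each defining a family of binary problems. Short, approximately consistent representations are known for particular losses, including the 0-1 loss (Zhang and Scott, 2023) and the Jaccard loss (Zhang, 2026). They exploit the structure of those losses.

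The closest antecedent of our first construction is $\ell_1$ sampling from linear sketches. Scaling by reciprocals of uniform variables comes from Andoni et al. (2011) and Jowhari et al. (2011). Jayaram and Woodruff (2018) obtain nearly exact samples from logarithmically many linear measurements. Their sampler already leads to the order of our probabilistic upper bound if exact class probabilities are available. Our construction uses only the signs of the measurements and tolerates errors in them. Our binary construction is inspired by coin-weighing designs (Lindström, 1965; Bshouty, 2009).

The lower bounds borrow geometrically decreasing noise from Do Ba et al. (2010) and the use of Gaussian capacity from Price and Woodruff (2011). Those papers concern recovery of a sparse vector, whereas our decoder need only name one good prediction. We also use the standard tensorization of strong data processing inequalities (Ahlswede and Gács, 1976), and the removal of high-leverage vectors, in the spirit of Cohen et al. (2015).

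### 1.2. Our Contributions

Write $s=\epsilon^{-2}\ln k$. All losses take values in $[0,1]$.

- We construct a random probabilistic code of length $O(s\ln(n/\epsilon))$ that is $\epsilon$-consistent for every loss, with any consistent binary classifiers. It satisfies a regret transfer bound (Theorem 4).
- For $k\ge n$ and $s\le e^{\sqrt{\ln n}}$, we construct a random $\{\pm1\}$-valued code of length $O(s\ln^2n/\ln s)$ that is $\epsilon$-consistent with class probability estimators (Theorem 6).
- For large $n$, $k\ge n$, $\epsilon\le1/100$ and $s\le n^{1/100}$, we prove lower bounds of orders $s\ln n$ and $s\ln^2 n/\ln s$ for probabilistic and classical codes, respectively (Theorems 8 and 11).

**Organization.** Section 2 gives definitions and the main theorem. Sections 3 and 4 construct the codes, and Section 5 proves the lower bounds. Section 6 discusses what remains open.

## 2. Preliminaries and Background

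**Setup.** Let $n,k\ge2$ and $\epsilon\in(0,1]$. A loss $\ell:[n]\times[k]\to[0,1]$ has columns $\ell_t\in[0,1]^n$. For $p$ in the probability simplex $\Delta_n$, put
$$r(t,p)=p^\top\ell_t-\min_{t'}p^\top\ell_{t'}.$$
A distribution $D$ on $\mathcal X\times[n]$ has conditional label distributions $p(x)$. The regret of $g:\mathcal X\to[k]$ is $\mathrm{reg}[g]=\mathbf E_x\,r(g(x),p(x))$.

We write $d_H$ for Hamming distance, and $h$, $I$ and $\mathrm{KL}$ for differential entropy, mutual information and relative entropy, in nats. The constants $c,C>0$ are universal.

**Code Matrices.** A *classical* matrix $M$ has entries in $\{-1,0,1\}$, and is *binary* if it has no zeros. Let $c_j^\pm$ be the indicator vectors of the entries $\pm1$ in its column $j$. A *probabilistic* matrix has entries in $[0,1]$, and we set $c_j^+=M_{\cdot j}$ and $c_j^-=\mathbf 1-M_{\cdot j}$.

In both cases, the two classes of binary problem $j$ have conditional weights $\alpha_j^\pm(x)=p(x)^\top c_j^\pm$. Its class probability is $\eta_j=\alpha_j^+/(\alpha_j^++\alpha_j^-)$, with $0/0=1/2$.

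**Binary Learners.** A *classifier* $f_j:\mathcal X\to\{\pm1\}$ has regret
$$\mathrm{reg}_j=\mathbf E_x\big[\,|\alpha_j^+-\alpha_j^-|\;\mathbf 1\big(f_j\ne\mathrm{sign}(\alpha_j^+-\alpha_j^-)\big)\big].$$
This tends to zero under consistent minimization of any classification-calibrated surrogate, including the hinge loss (Bartlett et al., 2006). An *estimator* $f_j:\mathcal X\to[0,1]$ has error $\mathbf E_x[(\alpha_j^++\alpha_j^-)|f_j-\eta_j|]$. This tends to zero under consistent minimization of, for example, the logistic or least-squares loss.

**Definition 1.** A *random code* is a random pair $(M,\mathrm{decode})$ of fixed length $d$, drawn independently of the data from a law that does not depend on $D$. It is *$\epsilon$-consistent for $\ell$ with classifiers* if
$$\limsup\ \mathbf E\,\mathrm{reg}[\mathrm{decode}\circ(f_1,\dots,f_d)]\le\epsilon$$
for every $D$ and every sequence of classifiers whose expected binary regrets tend to zero. The classifiers may depend on the code, and expectations include the draw of the code. The definition *with estimators* uses estimation errors in place of binary regrets.

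**Theorem 2.** *There is a universal $n_0$ such that the following holds for $k\ge n\ge n_0$, $\epsilon\le1/100$ and $s=\epsilon^{-2}\ln k$. Consider the least length of an $\epsilon$-consistent random code, maximized over losses $\ell:[n]\times[k]\to[0,1]$.*

*(a) For probabilistic matrices, with either classifiers or estimators, it is $\Theta(s\ln n)$ if $s\le n^{1/100}$.*

*(b) For binary or classical matrices with estimators, it is $\Theta(s\ln^2n/\ln s)$ if $s\le e^{\sqrt{\ln n}}$.*

*(c) For classical matrices with classifiers, it is infinite.*

**Proof.** Part (a) follows from Theorems 4 and 8, and part (b) from Theorems 6 and 11.

For (c), use only two labels, with loss columns $(0,1)$ and $(1/4,1/4)$, repeated as needed. The distributions $(0.6,0.4)$ and $(0.9,0.1)$ have the same Bayes classifier in every classical column. The regrets of any prediction under these two distributions sum to $0.15>2\epsilon$. ■

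## 3. Short Probabilistic Code Matrices

### 3.1. A Block That Samples a Label

Fix $\tau\in(0,1]$ and let $q=\lceil8\ln(33n^3/\tau)\rceil$. A *block* of $q$ columns is built as follows. Draw $4n$ independent *atoms* $(y_a,\gamma_a,\sigma_a)$, each uniform on $[n]\times(0,4]\times\{\pm1\}^q$. Independently draw $\xi$ uniformly from $[-1,1]^q$. Define
$$w_a=\frac1{\max(\gamma_a,\tau)},\qquad W_y=\xi+\sum_{a:y_a=y}w_a\sigma_a,\qquad \beta=1+\max_y\sum_{a:y_a=y}w_a.$$
The entries of the block are $M_{yj}=\frac12(1+W_{yj}/\beta)\in[0,1]$. At a label distribution $p$, the Bayes classifiers output $b^*=\mathrm{sign}(V)$, where
$$V=\sum_yp_yW_y=\xi+\sum_az_a\sigma_a,\qquad z_a=p_{y_a}w_a.$$

Call the block *separated* if its codewords $\sigma_a$ have pairwise distances at least $q/4$. For $b\in\{\pm1\}^q$, define
$$K(\sigma,b)=\Big(1-\frac{8d_H(\sigma,b)}q\Big)_+,\qquad \nu_y(b)=\mathbf 1(\text{separated})\sum_{a:y_a=y}K(\sigma_a,b).$$
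In a separated block, at most one atom has positive weight for a given $b$. Therefore
$$\|\nu(b)\|_1\le1,\qquad\|\nu(b)-\nu(b')\|_1\le16\,d_H(b,b')/q.\tag{1}$$

The next lemma shows that the expected weights are almost proportional to $p$. Put $\mathrm{tail}_\tau(p)=\sum_y\min(p_y,\tau)$, which lies in $[\tau,n\tau]$.

**Lemma 3.** *For every $p\in\Delta_n$ there is $\mu\ge1/17$ such that $\|\mathbf E\,\nu(b^*)-\mu p\|_1\le5\,\mathrm{tail}_\tau(p)$.*

**Proof.** Let $V'=\xi+\sum_{a\ge2}z_a\sigma_a$, and define
$$F(z)=\mathbf E\,K\big(\sigma_1,\mathrm{sign}(z\sigma_1+V')\big),\qquad\mu=\int_0^4F(1/v)\,dv.$$
Let $\nu^\circ$ be $\nu$ without the separation indicator. Since $V'$ is independent of the first atom, the same function $F$ applies to every label:
$$\mathbf E\,\nu_y^\circ(b^*)=\int_0^4F\Big(\frac{p_y}{\max(\gamma,\tau)}\Big)d\gamma,\qquad \mu p_y=\int_0^{4p_y}F\Big(\frac{p_y}\gamma\Big)d\gamma.\tag{2}$$

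*Small amplitudes.* Condition on $V'-\xi$. The disagreements between $\sigma_1$ and $\mathrm{sign}(z\sigma_1+V')$ are then independent across coordinates. Coordinate $j$ disagrees with probability
$$\tfrac12\,\mathbf P(|V_j'|>z\mid V'-\xi)\ge(1-z)/2.$$
Hoeffding's inequality gives $F(z)\le e^{-q/8}$ for $z\le1/4$.

*Large amplitudes.* The expected number of atoms with $z_a>u$ is at most $\sum_yp_y/u=1/u$. Apply a union bound to the atoms with $z_a>z$, and Chebyshev's inequality to the remaining sum. This gives
$$\mathbf P(|V_j'|>z)\le\mathbf E\sum_a\min\Big(1,\frac{z_a^2}{z^2}\Big)+\frac1{3z^2}\le\frac2z+\frac1{3z^2}.$$
Since $F(z)\ge1-4\mathbf P(|V_j'|>z)$, we obtain
$$\mu\ge\int_0^{1/8}\big(1-8v-\tfrac43v^2\big)\,dv>\tfrac1{17}.$$

The integrands in (2) lie in $[0,1]$ and agree for $\tau\le\gamma\le4p_y$. For $\gamma>4p_y$, the first is at most $e^{-q/8}$. Hence
$$|\mathbf E\,\nu^\circ_y(b^*)-\mu p_y|\le\min(\tau,4p_y)+4e^{-q/8}.$$
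Separation fails with probability at most $8n^2e^{-q/8}$, and $\|\nu^\circ\|_1\le4n$. The total error is therefore at most $4\,\mathrm{tail}_\tau(p)+33n^3e^{-q/8}\le5\,\mathrm{tail}_\tau(p)$. ■

### 3.2. Consistency and Regret Transfer

Concatenate $J$ independent blocks, so that $d=Jq$. Let $\bar\nu(b)$ be the average of their weight vectors, and use
$$\mathrm{decode}(b)\in\operatorname{argmin}_t\ \bar\nu(b)^\top\ell_t.$$
Only this last step depends on the loss.

**Theorem 4.** *Fix any loss $\ell:[n]\times[k]\to[0,1]$ and distribution $D$. Let $f_1,\dots,f_d$ be classifiers, possibly depending on the code, and put $\bar r=\frac1d\sum_j\mathbf E\,\mathrm{reg}_j$. Then*
$$\mathbf E\,\mathrm{reg}[\mathrm{decode}\circ f]\le25\sqrt{\frac{\ln k}J}+85\,\mathbf E_x\mathrm{tail}_\tau(p(x))+385\sqrt{q\min(n,1/\tau)\,\bar r}.$$
*In particular, $J\ge10^4s$ and $\tau=\epsilon/(340n)$ make the code $(\epsilon/2)$-consistent with classifiers. Its length can be taken to be $O(s\ln(n/\epsilon))$.*

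**Proof.** Fix $p$ and an optimal prediction $t^*$. Let $b$ be any random bit string, and let $\hat t=\mathrm{decode}(b)$. Since $\bar\nu(b)^\top(\ell_{\hat t}-\ell_{t^*})\le0$,
$$\mu\,r(\hat t,p)\le\|\mu p-\mathbf E\bar\nu(b^*)\|_1+\max_t\big(\mathbf E\bar\nu(b^*)-\bar\nu(b^*)\big)^\top(\ell_t-\ell_{t^*})+\|\bar\nu(b^*)-\bar\nu(b)\|_1.$$
Each term in the maximum is a centered average of $J$ independent variables with values in $[-1,1]$. The expected maximum is thus at most $\sqrt{2\ln k/J}$. By Lemma 3 and (1),
$$\mathbf E\,r(\hat t,p)\le25\sqrt{\frac{\ln k}J}+85\,\mathrm{tail}_\tau(p)+272\,\frac{\mathbf E\,d_H(b,b^*)}d.\tag{3}$$

Now draw $x$ and a uniform column $j$. Let $\beta$ be the normalizer of its block, and let $e(\beta)$ be the conditional probability, given $\beta$, that $f_j(x)\ne b_j^*$. Because $\xi$ is independent of the atoms, $\mathbf P(|V_j|\le u\mid\beta)\le u$. Also $\alpha_j^+-\alpha_j^-=V_j/\beta$. It follows that
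$$\bar r\ge\mathbf E\big[e(\beta)^2/(2\beta)\big].$$
By Cauchy–Schwarz, $\mathbf E\,e(\beta)\le\sqrt{2\bar r\,\mathbf E\beta}$.

Each sum $\sum_{a:y_a=y}w_a$ has mean $\omega=1+\ln(4/\tau)$, so $\mathbf E\beta\le1+n\omega\le qn$. Since $\tau w_a\le1$, the moment generating function of this sum at $\tau$ is at most $e^{(e-1)\tau\omega}\le e^5$. Hence also $\mathbf E\beta\le1+(\ln n+5)/\tau\le q/\tau$. Substituting into (3), averaged over $x$, proves the theorem. ■

The consistency statement also holds with estimators, by thresholding them at $1/2$.

**Example 1 (Sequence Prediction).** Let labels and predictions be binary strings of length $N$, and let $\epsilon\ge2^{-N}$. For every $[0,1]$-valued loss, including normalized edit distance, $O(N^2/\epsilon^2)$ hinge-loss classifiers suffice for $\epsilon$-consistency. The loss can have rank $2^N$, and changing it requires no retraining.

## 4. Short Binary Code Matrices

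The class probability of a binary column is a linear functional of $p$ with coefficients in $\{0,1\}$. One could simulate Section 3 by writing all entries in base two, at the cost of a factor $\ln n$. The next lemma saves a factor $\ln s$ by letting the blocks share columns.

**Lemma 5.** *For every sufficiently large $J$ there are integers $J'\le4J$ and $R\ge J^{1/3}$, and linear functionals $\phi_1,\dots,\phi_J$ on $\mathbb R^{J'}$, with the following property. For every $i\in[J]$ and every integer $|w|\le R$, some $g_{i,w}\in\{-1,0,1\}^{J'}$ satisfies*
$$\phi_{i'}(g_{i,w})=w\,\mathbf 1(i'=i)\qquad\text{for all }i'\in[J].$$

**Proof.** Choose $N$ with $2J\le2^N<4J$, and index the $J'=2^N$ coordinates by $\mathbb F_2^N$. By Chebyshev's inequality, there are distinct vectors $v_1,\dots,v_J$ whose Hamming weights are within $\sqrt N$ of $N/2$.

For large $N$, the Gilbert–Varshamov bound provides a linear subspace $C_i$, supported on the zero coordinates of $v_i$, with dimension $\lceil N/3\rceil$ and minimum weight greater than $2\sqrt N$. Adding a nonzero element of $C_i$ to $v_i$ gives weight greater than $N/2+\sqrt N$. Thus $v_i+v_{i'}\in C_i$ only when $i=i'$.

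Let $R=2^{\lceil N/3\rceil}$, and let $E$ be a union of $|w|$ of the $R$ cosets of $C_i^\perp$. Define
$$g_{i,w}(z)=\mathrm{sign}(w)(-1)^{v_i\cdot z}\,\mathbf 1_E(z),\qquad\phi_{i'}(g)=R\,2^{-N}\sum_z(-1)^{v_{i'}\cdot z}g(z).$$
The Fourier transform of $\mathbf 1_E$ is supported on $C_i$ and equals $|w|/R$ at zero. The claim follows. ■

**Theorem 6.** *Let $k\ge n$ and $2\le s\le n$. There is a random binary matrix of length*
$$O\Big(s\ln n\,\Big(\ln s+\frac{\ln n}{\ln s}\Big)\Big)$$
*which, with a suitable decoder, is $\epsilon$-consistent with estimators for every loss $\ell:[n]\times[k]\to[0,1]$.*

**Proof.** Take the construction of Theorem 4 with $\tau=\epsilon/(340n)$. Choose $J=\Theta(s)$ at least $10^4s$ and large enough for Lemma 5. Put $H=\lceil3000J\omega/\epsilon\rceil$, where $\omega=1+\ln(4/\tau)$. Our assumptions give $q=O(\ln n)$ and $\ln H=O(\ln s)$.

Call an atom *tall* if $w_a>H$, and *short* otherwise. Obtain $\widehat W$ from $W$ by three changes.

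1. Discard each tall atom whose label has another tall atom in any block.
2. Round the remaining tall amplitudes down in base $R$, to accuracy $1/H$.
3. In each entry, clip the contribution of the short atoms to $[-H^2,H^2]$ and round it to a multiple of $1/H$.

Given one atom, another tall atom has the same label with probability at most $J/H$. The short contribution to an entry has second moment at most $H\omega$. Consequently
$$\mathbf E|\widehat W_{yj}-W_{yj}|\le\frac{J\omega+\omega+2}H\le\frac\epsilon{544}.$$
The difference $\widehat W-W$ is independent of the vectors $\xi$. Thus $\mathrm{sign}(p^\top\widehat W_{\cdot j})$ differs from $b_j^*$ with probability at most $\epsilon/544$. By (3), decoding these signs gives expected regret at most $\epsilon$.

It remains to recover the numbers $p^\top\widehat W_{\cdot j}$ from binary columns. The decoder adds $\xi$ itself. After a constant shift, each short contribution has $O(\ln H)$ binary digits, so these contributions require $O(Jq\ln s)$ columns.

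The tall amplitudes have $O(\ln n/\ln s)$ digit positions in base $R$. Fix a position and a coordinate $j\in[q]$. Each label has at most one remaining tall atom. If that atom is $a$, lies in block $i$, and has digit $\delta$ at this position, assign the vector $g_{i,\sigma_{aj}\delta}$ to its label. Assign zero to the other labels.

The $p$-average of these vectors is a linear function of the class probabilities of $2J'$ binary columns. Applying $\phi_i$ recovers this digit's contribution to block $i$, for every $i$. The tall atoms therefore require $O(Jq\ln n/\ln s)$ columns in total.

Finally, the reconstruction is affine in the class probabilities, and its exact values are almost surely nonzero. Consistent estimators thus recover the signs with probability tending to one. ■

## 5. Lower Bounds for General Multiclass Losses

Theorems 8 and 11 are stated under the following assumptions:
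$$n\text{ is sufficiently large},\qquad k\ge n,\qquad\epsilon\le1/100,\qquad s\le n^{1/100}.\tag{4}$$
A hard loss on a subset of the labels remains hard when more labels are added. We therefore replace $n$ by $\lfloor\sqrt n\rfloor$. In the lemmas and proofs of this section and the appendices, we then have
$$k\ge n^2,\qquad10^4\ln n\le s\le n^{1/40}.$$
All $o(1)$ terms are uniform as $n\to\infty$.

It suffices to consider a single instance and exact binary predictions. The decoder's input is then a function of $Ap$, where the *observation matrix* $A$ has as rows a maximal independent subset of $\{\mathbf 1\}\cup\{c_j^\pm\}_j$. Its number of rows $m$ is at most $d+1$ for a probabilistic code. For a classical code, $m\le2d+1$ and $A\in\{0,1\}^{m\times n}$. Since $\mathbf 1$ is in the row space, $Az$ determines $Az/\|z\|_1$ for nonzero $z\ge0$.

### 5.1. A Planted Prediction

Let $\theta=100\epsilon$. Draw $\lambda$ uniformly from the set $\Lambda$ of powers of two in $[n^{-0.95},n^{-0.9}]$. Given $v\in\{\pm1\}^n$, draw independent variables
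$$B_y\sim\mathrm{Bernoulli}\big(\lambda(1+\theta v_y)\big).$$
A noise vector $U\in\mathbb R_+^n$ is *admissible* if, given $\lambda$, it is independent of $(v,B)$ and has i.i.d. coordinates with $\mathbf EU_y\le3\lambda$ and $\mathbf EU_y^2\le3\lambda$. The hard label distribution will be proportional to $B+U$.

A *channel* is a randomized map from $(\lambda,B)$ to an output $Z$. Its *information* is $I(v;Z\mid\lambda)$ for uniform $v$. It *covers* $A$ if some randomized function of $(\lambda,Z)$ has, for every $(v,\lambda)$, a law within total variation distance $1/10$ of the law of $A(B+U)$.

**Lemma 7.** *Fix admissible noise and a family of at most $\exp(n^{3/2})$ channels, each with information at most $0.1\ln k$. There is a $\{0,1\}$-valued loss for which no random code is $\epsilon$-consistent if each of its observation matrices is covered by a member of the family.*

The proof is in Appendix A. It uses a random loss and a union bound over the family, which is why the code may depend on the loss.

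### 5.2. Probabilistic Code Matrices

**Theorem 8.** *Under (4), there is a $\{0,1\}$-valued loss for which every $\epsilon$-consistent random probabilistic code, with classifiers or estimators, has length at least $c\,s\ln n$.*

**Proof.** Consider observation matrices with $m\le c's\ln n$ rows, for a small constant $c'$. Take
$$U=\sum_{i\ge1}2^{-i}B^{(i)}+n^{-2}(n\mathbf 1+G)_+,$$
where the $B^{(i)}$ have independent $\mathrm{Bernoulli}(\lambda)$ coordinates and $G$ is an independent standard Gaussian vector. This noise is admissible, and taking the positive part has no effect with probability $1-o(1)$.

We may assume that $A$ has orthonormal rows. Round its entries to multiples of $n^{-6}$ to obtain $A'$. Consider the channel
$$Z=Z_0+n^{-2}G',\qquad Z_0=A'\Big(B+\sum_{i\ge1}2^{-i}B^{(i)}\Big),\qquad G'\sim N(0,\mathrm{Id}_m).$$
Rounding moves $Z_0$ by at most $2n^{-4.5}$, which is negligible relative to the Gaussian noise. Adding the constant $A\mathbf 1/n$ therefore shows that this channel covers $A$. There are fewer than $\exp(n^{3/2})$ such channels.

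Fix $\lambda$ and let $v$ be uniform. Then $B$ has the same law as each $B^{(i)}$. Thus $Z_0=A'B+Z_0'/2$, where $Z_0'$ is a copy of $Z_0$ independent of $B$. Since independent noise cannot decrease entropy,
$$I(B;Z)=h(Z_0+n^{-2}G')-h(Z_0'+2n^{-2}G')+m\ln2\le m\ln2.$$

Let $Q_y=\mathbf P(B_y=1\mid Z,B_{<y})$. The variable $v_y$ is independent of $(Z,B_{<y})$ given $B_y$, so
$$\mathbf E[v_y\mid Z,B_{<y}]=\theta\,\frac{Q_y-\lambda}{1-\lambda}.$$
A random sign with mean $u$ has relative entropy at most $u^2$ from the uniform sign. For $\lambda<1/2$, we also have
$$\mathrm{KL}\big(\mathrm{Bernoulli}(Q)\,\|\,\mathrm{Bernoulli}(\lambda)\big)\ge(Q-\lambda)^2\ln\frac{1-\lambda}\lambda$$
(Ordentlich and Weinberger, 2005). Since $\lambda\le n^{-0.9}$, these facts give
$$I(v_y;Z,B_{<y})\le\frac{2\theta^2}{\ln n}\,I(B_y;Z,B_{<y}).$$

Given $B_{<y}$, the vector $v_{<y}$ is independent of $(v_y,Z)$. The chain rule now yields
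$$I(v;Z)\le\sum_yI(v_y;Z,B_{<y})\le\frac{2\theta^2}{\ln n}\,I(B;Z)\le\frac{2\theta^2m}{\ln n}.$$
This is at most $0.1\ln k$ when $c'$ is small, so Lemma 7 applies. ■

### 5.3. Classical Code Matrices

The preceding argument works at each value of $\lambda$ separately. For classical matrices, we show that all $\Theta(\ln n)$ values must share one information budget of order $m\ln s$.

Write $a_y$ for column $y$ of $A$. For a positive definite matrix $\Gamma$, define
$$Y_\lambda=\sum_yX_ya_y+N(0,\lambda\Gamma),\qquad \mathrm{Cap}=\frac12\ln\frac{\det(\Gamma+AA^\top)}{\det\Gamma},$$
where the $X_y\sim\mathrm{Poisson}(\lambda)$ and the Gaussian term are all independent.

**Lemma 9.** *There is admissible noise, not depending on $A$, with the following property. For every $A\in\{0,1\}^{m\times n}$ of rank $m\le s^3$, there is a positive definite $\Gamma$ such that the channel $Z=AB+Y_\lambda$ covers $A$ and $\mathrm{Cap}\le13\,m\ln s$.*

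The proof is in Appendix B. The next lemma explains how the budget is shared.

**Lemma 10.** *Let $\kappa_y(\lambda)$ be the relative entropy of the law of $Y_\lambda+a_y$ with respect to the law of $Y_\lambda$. For any integer powers of two $\lambda_1,\dots,\lambda_n$,*
$$\sum_y\lambda_y\,\kappa_y(\lambda_y)\le\mathrm{Cap}.$$

**Proof.** For $E\subseteq[n]$, let $Y^E_\lambda$ be $Y_\lambda$ with the sum restricted to $E$. Put
$$\Phi(E,\lambda)=I(X_E;Y^E_\lambda)=h\big(Y^E_\lambda/\sqrt\lambda\big)-h\big(N(0,\Gamma)\big).$$
Gaussians maximize entropy for a given covariance, so $\Phi\le\mathrm{Cap}$.

The entropy power inequality (Stam, 1959) implies $h((Y+Y')/\sqrt2)\ge h(Y)$ for i.i.d. vectors with a density and finite covariance. Since $Y^E_{2\lambda}$ is a sum of two independent copies of $Y^E_\lambda$, we get $\Phi(E,2\lambda)\ge\Phi(E,\lambda)$.

For $y\notin E$, the chain rule and data processing give
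$$\Phi(E\cup\{y\},\lambda)\ge\Phi(E,\lambda)+I(X_y;Y_\lambda).$$
Insert the labels in increasing order of $\lambda_y$, raising the rate to $\lambda_y$ before inserting $y$. This shows that $\sum_yI(X_y;Y_{\lambda_y})\le\mathrm{Cap}$.

It remains to bound each summand. Let $f$ be the density of $Y_\lambda$, and put $\rho(z)=f(z-a_y)/f(z)$. The Poisson identity $\mathbf E[X_yg(Y_\lambda)]=\lambda\mathbf E\,g(Y_\lambda+a_y)$ gives $\mathbf E[X_y\mid Y_\lambda]=\lambda\rho(Y_\lambda)$. Any law with mean $u$ has relative entropy at least $u\ln(u/\lambda)-u+\lambda$ from $\mathrm{Poisson}(\lambda)$. Apply this to the posterior law of $X_y$ and average:
$$I(X_y;Y_\lambda)\ge\lambda\,\mathbf E\big[\rho(Y_\lambda)\ln\rho(Y_\lambda)\big]=\lambda\kappa_y(\lambda).\qquad■$$

**Theorem 11.** *Under (4), there is a $\{0,1\}$-valued loss for which every random classical code that is $\epsilon$-consistent with estimators has length at least $c\,s\ln^2n/\ln s$.*

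**Proof.** Consider observation matrices with $m\le c's\ln^2n/\ln s\le s^3$ rows. There are fewer than $\exp(n^{3/2})$ of them. By Lemma 7, it suffices to bound the information of each channel supplied by Lemma 9.

Let $\rho_{y,\lambda}$ be the likelihood ratio from the preceding proof, and define
$$\pi_y(\lambda,R)=\mathbf P\big(\rho_{y,\lambda}(Y_\lambda+a_y)>R\big).$$
This is the probability that one extra occurrence of $y$ produces strong evidence of its presence.

*Step 1: information requires strong evidence.* Fix $\lambda$. Revealing the other coordinates of $v$ and $B$ in the chain rule gives
$$I(v;Z)\le\sum_yI(v_y;B_ya_y+Y_\lambda).$$
Let $f$ and $f_y$ be the densities of $Y_\lambda$ and $Y_\lambda+a_y$, and put $\bar f=(1-\lambda)f+\lambda f_y$. Given $v_y=\pm1$, the density of $B_ya_y+Y_\lambda$ is $\bar f\pm\theta\lambda(f_y-f)$. Bound relative entropy by the $\chi^2$-divergence, and split the integral according to whether $f_y/f>\sqrt n$:
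$$I(v_y;B_ya_y+Y_\lambda)\le\theta^2\lambda^2\int\frac{f_y^2+f^2}{\bar f}\le\theta^2\big(\lambda\,\pi_y(\lambda,\sqrt n)+4\lambda^2\sqrt n\big).\tag{5}$$

*Step 2: strong evidence disappears quickly as the rate grows.* For every positive integer $j$,
$$\pi_y(j\lambda,\sqrt n)\le\pi_y(\lambda,n^{0.2})^j+j\,n^{-0.3}.\tag{6}$$
To prove this, write $Y_{j\lambda}$ as a sum of independent copies $Y^{(1)},\dots,Y^{(j)}$ of $Y_\lambda$. The set $E=\{\rho_{y,j\lambda}>\sqrt n\}$ satisfies $\mathbf P(Y_{j\lambda}\in E)\le n^{-1/2}$. Changing measure in the $i$-th copy gives
$$\mathbf P\big(Y_{j\lambda}+a_y\in E,\ \rho_{y,\lambda}(Y^{(i)}+a_y)\le n^{0.2}\big)\le n^{-0.3}.$$
The probability that all $j$ of these likelihood ratios exceed $n^{0.2}$ is $\pi_y(\lambda,n^{0.2})^j$. This proves (6).

*Step 3: sum over the rates.* The negative part of a log-likelihood ratio has expectation at most one under its numerator law. Hence
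$$\kappa_y(\lambda)\ge0.2\,\pi_y(\lambda,n^{0.2})\ln n-1.$$
Let $\lambda_y$ be the least power of two that is at least $1/n$ and satisfies $\pi_y(\lambda_y,n^{0.2})\le1/2$. It exists because data processing gives $\kappa_y(\lambda)\le a_y^\top\Gamma^{-1}a_y/(2\lambda)$.

Either $\lambda_y<2/n$, or $\kappa_y(\lambda_y/2)\ge0.1\ln n-1$. Lemma 10, applied to the rates $\lambda_y/2$, therefore gives
$$\sum_y\lambda_y\le2+30\,\mathrm{Cap}/\ln n.$$
The rates below $\lambda_y$ sum to at most $\lambda_y$. For the others, use (6) with $j=\lambda/\lambda_y\le n^{0.1}$. Since $\sum_{j\ge1}j2^{-j}=2$,
$$\sum_{\lambda\in\Lambda}\lambda\,\pi_y(\lambda,\sqrt n)\le3\lambda_y+2n^{-1.1}.$$
Finally, sum (5) over $y$ and average over the $\Theta(\ln n)$ rates. By Lemma 9,
$$I(v;Z\mid\lambda)\le\frac{C\theta^2}{\ln n}\Big(1+\frac{m\ln s}{\ln n}\Big).$$
This is at most $0.1\ln k$ for small $c'$ and large $n$. ■

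## 6. Conclusion and Future Directions

With a random code and a fixed tolerance $\epsilon$, every bounded multiclass loss can be handled by a polylogarithmic number of binary problems. In the ranges of Theorem 2, probabilistic matrices save a factor of order $\ln n/\ln s$ over classical ones in the worst case. They also remove the need for class probability estimation.

These results concern the number of binary problems. Our decoder examines every label and prediction. The regret transfer constant grows like $\sqrt n$, up to logarithms, unless the conditional distributions are concentrated enough to permit a larger $\tau$. The guarantees hold in expectation over the code for each fixed distribution, and we do not claim that one draw works for all distributions. Natural next steps are faster decoding and matching bounds outside the ranges of Theorem 2, particularly when $k$ is much smaller than $n$.

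## Appendix A. Proof of Lemma 7

Draw independent uniform vectors $\chi_1,\dots,\chi_k\in\{\pm1\}^n$, and set $\ell_t=(\mathbf 1-\chi_t)/2$. Draw $T$ uniformly from $[k]$. Generate $z=B+U$ with $v=\chi_T$, and put $p=z/\|z\|_1$, with an arbitrary choice if $z=0$.

*Only $T$ is a good prediction.* Fix $\lambda$ and put $N=\lambda n$. Our assumptions imply $\theta^2N\ge n^{0.025}\ln k$. The pairs $(v_y,z_y)$ are independent, and
$$\mathbf E[v_yz_y]=\theta\lambda,\qquad\mathbf Ez_y\le4\lambda,\qquad\mathbf Ez_y^2\le8\lambda.$$
By the Chebyshev and Markov inequalities, with probability $1-o(1)$,
$$z^\top\chi_T\ge3\theta N/4,\qquad\|z\|_1\le5N,\qquad\|z\|_2^2\le n^{0.01}N.$$
For $t\ne T$, the vector $\chi_t$ is independent of $z$. On the event above, Hoeffding's inequality bounds the conditional probability of $z^\top\chi_t>\theta N/4$ by $k^{-2}$. Thus, with probability $1-o(1)$,
$$r(t,p)\ge\theta/20\qquad\text{for all }t\ne T.\tag{7}$$

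*No channel reveals $T$.* Fix a channel. Let $P_{v,\lambda}$ be its output law, and let $\bar P_\lambda$ be the average of these laws over uniform $v$. The function
$$\psi(v)=\mathbf E_\lambda\min\{\mathrm{KL}(P_{v,\lambda}\|\bar P_\lambda),\ \ln k\}$$
takes values in $[0,\ln k]$ and has mean at most $0.1\ln k$. By Hoeffding's inequality,
$$\frac1k\sum_t\psi(\chi_t)\le0.2\ln k\tag{8}$$
except with probability $e^{-0.02k}$. Since $k\ge n^2$, a union bound covers the whole family. We can therefore fix $\chi_1,\dots,\chi_k$ so that (8) holds for every channel and (7) holds with probability at least $3/4$.

Let $\widetilde P_\lambda=\frac1k\sum_tP_{\chi_t,\lambda}$. Since $\mathrm{KL}(P_{\chi_t,\lambda}\|\widetilde P_\lambda)\le\ln k$,
$$I(T;Z\mid\lambda)\le\mathbf E\,\mathrm{KL}\Big(P_{\chi_T,\lambda}\,\Big\|\,\tfrac12(\bar P_\lambda+\widetilde P_\lambda)\Big)\le0.2\ln k+\ln2.$$
By Fano's inequality, no rule identifies $T$ from $(\lambda,Z)$ with probability above $0.2+o(1)$. If the channel covers $A$, no rule identifies $T$ from $Ap$ with probability above $1/2$.

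By (7), every realization of the code has average regret at least $\theta/80>\epsilon$ over this distribution of $p$. Averaging over the code shows that some fixed $p$ has expected regret greater than $\epsilon$. ■

## Appendix B. Proof of Lemma 9

Use the noise
$$U_y=X_y+s^{-10}\zeta_y\,(s+G_y)_+,$$
where $X_y\sim\mathrm{Poisson}(\lambda)$, $\zeta_y\sim\mathrm{Bernoulli}(s^9\lambda)$ and $G_y\sim N(0,1)$ are independent. Here $s^9\lambda\le1$, and the noise is admissible. Since $s\ge\ln n$, taking positive parts has no effect with probability $1-o(1)$.

*Flat sets.* For $E\subseteq[n]$, put $\Sigma_E=\sum_{y\in E}a_ya_y^\top$. For $u\ge1$, call $E$ *$u$-flat* if $u\,a_ya_y^\top\preceq\Sigma_E$ for every $y\in E$. A union of $u$-flat sets is $u$-flat, so there is a largest one, $S(u)$. These sets decrease with $u$, and $S(1)=[n]$. We claim that
$$|[n]\setminus S(u)|\le s^7u.\tag{9}$$

Starting from $[n]$, repeatedly delete a label that violates flatness in the current set. The process ends at $S(u)$. Now insert the deleted labels into the empty set in reverse order. Each inserted vector $a$ has leverage $a^\top\Sigma^+a>1/u$ in the resulting matrix $\Sigma$, where $\Sigma^+$ is the pseudoinverse. Thus each insertion either raises the rank or multiplies the product of the nonzero eigenvalues by at least $e^{1/u}$.

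That product is a positive integer, being a sum of principal minors, and is at most $(mn)^m$. There are therefore at most $m+um^2\ln(mn)\le s^7u$ insertions. This proves (9).

*Choice of $\Gamma$.* For $a_y\ne0$, define the *level* of $y$ as the largest power of two $u\ge1$ with $y\in S(u)$. It is finite because the leverages in a set sum to its rank. Select a basis $b_1,\dots,b_m$ from the columns of $A$ greedily, in decreasing order of level. Let its levels be $u_1\ge\dots\ge u_m$. For each power of two $u\ge1$, the vectors $b_i$ with $u_i\ge u$ form a basis of the span of the columns in $S(u)$. Set
$$\Gamma=s^{-15}\sum_iu_i\,b_ib_i^\top.$$

*The capacity bound.* Sort any other basis of columns by decreasing level. Its $i$-th element lies outside $S(2u_i)$, since the columns of that set span fewer than $i$ dimensions. By (9), there are at most $\prod_i(2s^7u_i)$ bases. The Cauchy–Binet formula and Hadamard's inequality give
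$$\det(AA^\top)\le m^m\prod_i(2s^7u_i).$$
The determinant of $(b_1,\dots,b_m)$ is a nonzero integer, so $\det\Gamma\ge s^{-15m}\prod_iu_i$. Flatness also gives $\Gamma\preceq s^{-15}mAA^\top\preceq AA^\top$. Hence
$$\mathrm{Cap}\le\frac m2\ln(4ms^{22})\le13\,m\ln s.$$

*The channel covers $A$.* Given $\lambda$, choose a power of two $u$ with $s^{-8}/2<\lambda u\le s^{-8}$. Our assumptions ensure $u\ge1$. By (9), for every $v$, the vector $B+X$ is supported in $S(u)$ except with probability $3\lambda s^7u\le3/s$.

Project $Z$ onto the span of $\{b_i:u_i\ge u\}$ along the remaining basis vectors. On the event just described, the result is $A(B+X)$ plus a Gaussian vector, independent of $(B,X)$, with covariance
$$\Gamma'=\lambda s^{-15}\sum_{i:u_i\ge u}u_ib_ib_i^\top\preceq\lambda s^{-12}\,\Sigma_{S(u)}.$$

Next draw $\zeta$. We use the matrix Chernoff bound (Tropp, 2012): a sum of independent positive semidefinite matrices of order at most $m$, each of norm at most $1/u$, with mean $\alpha\,\mathrm{Id}$, dominates $(\alpha/2)\,\mathrm{Id}$ except with probability $me^{-\alpha u/8}$. Apply it after normalizing $\Sigma_{S(u)}$ to the identity on its range, with $\alpha=s^9\lambda$. Except with probability $me^{-s/16}=o(1)$,
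$$s^{-20}\sum_y\zeta_ya_ya_y^\top\succeq\tfrac12\lambda s^{-11}\,\Sigma_{S(u)}\succeq\Gamma'.$$

On this event, add to the projected output the vector $s^{-9}A\zeta$ and an independent centered Gaussian with covariance $s^{-20}\sum_y\zeta_ya_ya_y^\top-\Gamma'$. The result can be coupled to equal $A(B+U)$ outside the exceptional events above, whose total probability is $o(1)$. ■
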